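# The Constant in the Convergence Rate of the Sandwich Algorithm, in One and Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sandwich algorithm encloses a convex function between a lower and an upper approximation by evaluating the function and a subgradient at a sequence of points. For an interval of length $L$ and slope difference $\Delta$, Rote proved the error bound $L\Delta/n^2$ after $n$ evaluations. We give a partition rule which, knowing $n\ge3$, achieves $\gamma L\Delta/n^2$ with $\gamma=\frac92(3-2\sqrt2)=0.772\ldots$ No deterministic rule has a smaller constant for all $n\ge3$.

We also treat convex functions, smooth or not, on a convex body $K\subset\mathbb R^d$ with subgradients in a convex body $G$. As $n\to\infty$, the worst-case error of the maximum error rule and of the chord rule is within a factor of 8 of the optimum, in every dimension. For a new rule, which knows $n$ and is economical only in its number of evaluations, the factor is $1+O(\log d/d)$. The optimal error is $c\,(\operatorname{vol}K\operatorname{vol}G)^{1/d}n^{-2/d}$, where for large $n$ the coefficient $c$ lies within a factor $1+O(\log d/d)$ of $d/(2\pi\mathrm e)$.

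*Key words:* Sandwich algorithm, convex approximation, information-based complexity, packing and covering.

## 1 Introduction

Suppose that a convex function is accessible only through its values and subgradients at points of our choice. The supporting planes found so far bound it from below, and interpolation of the values bounds it from above. The *error* is the largest vertical distance between these two bounds. A Sandwich algorithm is a rule for choosing the next point.

For one variable, Rote [1992] showed that the maximum error rule and the chord rule have error at most $L\Delta/n^2$. This is four times the error of an *off-line* approximation, for which the function is known in advance. He left two problems open: the extension to several variables, and the best guarantee that an *on-line* algorithm can give. We treat both.

Let the domain be a convex body $K\subset\mathbb R^d$, and let the subgradients lie in a known convex body $G$. We write $|\cdot|$ for volume and for the Euclidean norm. Let $\omega_d$ be the volume of the unit ball, and let $\delta_d\le1\le\theta_d$ be the densities of the densest packing and the thinnest covering of $\mathbb R^d$ by equal balls. Our unit of error is
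$$
E_n=\left(\frac{V}{\omega_d\,n}\right)^{2/d},\qquad V=\sqrt{|K|\,|G|}.
$$
For $d=1$ this is $L\Delta/(4n^2)$. In (i)–(iii) below, $K$ and $G$ are fixed, $n\to\infty$, and the worst case is taken over all functions of the class.

(i) The off-line error is $(\theta_d^{2/d}+o(1))E_n$. No algorithm can do better.

(ii) The maximum error rule and the chord rule have error at most $(8\delta_d^{2/d}+o(1))E_n$. We also give an explicit bound for every $n$.

(iii) A new on-line rule, the *centroid rule*, has error at most $\big((11\,d\ln(16d)\,\theta_d)^{2/d}+o(1)\big)E_n$. It uses $n$ as an input, and we count only its evaluations, not its other work.

(iv) For $d=1$ and given $n\ge3$, the error $\gamma L\Delta/n^2$ can be guaranteed, where $\gamma=0.772\ldots$ This is optimal for $n=3$. For $n\to\infty$, no deterministic rule has a constant below $6-4\sqrt2=0.343\ldots$

By (i) and (iii), the advantage of knowing the function in advance disappears as the dimension grows. By (iv), it is real in one variable, but smaller than Rote's factor of 4. For $d=1$ the general bound (ii) is weaker than Rote's, and the improvement there comes from (iv).

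**Previous and related results.** The order $n^{-2/d}$ is not new. For off-line approximation of convex bodies it is due to Dudley [1974] and Bronshtein and Ivanov [1975]. Arya and Mount [2023] gave an off-line bound in terms of volume, with an unspecified constant depending on $d$. For a fixed smooth body, the asymptotic constant involves $\theta_d$ (Schneider [1981], Gruber [1993]). Our lower bound follows their method.

Kamenev [1999] obtained the optimal order for adaptive approximation of nonsmooth bodies. Efremov and Kamenev [2002] estimated the asymptotic efficiency of such methods for smooth bodies. Ararat, Ulus, and Umer [2023] proved the optimal order for an outer approximation method in vector optimization. Closest to (ii) is the work of Lammel and Küfer [2023] on Sandwich algorithms for multiobjective problems, whose rate is optimal under regularity assumptions. What we add are the constants in (i)–(iii), which hold uniformly over all functions of the class, without smoothness.

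Other work concerns different models. Sonnevend [1983] gave a scheme for two variables with error $O(\log n/n)$. With function values alone, at points fixed in advance, the order is only $n^{-1/d}$ (Bonito et al. [2026]). Guérin, Marcotte, and Savard [2006] found an optimal univariate rule for the *area* between the approximations. Daskalakis, Diakonikolas, and Yannakakis [2013] compared the chord rule with the optimum for each individual curve.

We borrow three ideas. The first is the parametrization of a subdifferential by $x+p$ (Minty [1962], Moreau [1965]). The second is the center-of-gravity method of Levin [1965] and Newman [1965]. The third is that the graph of an optimal transport map maximizes a certain volume (Kim, McCann, and Warren [2010]), which explains the quantity $V$.

**Overview of the paper.** Section 2 defines the approximations and their duality. Section 3 analyzes the two classical rules, section 4 contains the lower bound, and section 5 treats the centroid rule. Section 6, on one variable, can be read independently. Section 7 lists open problems.

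## 2 The two approximations and their duality

Let $K,G\subset\mathbb R^d$ be compact convex sets with interior points. Subgradients are always taken relative to $K$. Let $\mathcal F=\mathcal F(K,G)$ be the class of functions $h\colon K\to\mathbb R$ which have, at every point, a subgradient in $G$. These functions are convex, with a common Lipschitz constant. Modulo additive constants, $\mathcal F$ is compact in the maximum norm.

A *sample* consists of a point $x\in K$, the value $h(x)$, and a subgradient $p\in G$ at $x$. An evaluation at $x$ may return any such $p$. Samples $(x_i,p_i)$ define
$$
\ell(x)=\max_i\big(h(x_i)+\langle p_i,x-x_i\rangle\big),\qquad
u(x)=\max_{q\in G}\min_i\big(h(x_i)+\langle q,x-x_i\rangle\big).
$$
We have $\ell\le h\le u$. Both functions belong to $\mathcal F$ and fit the samples, so no better enclosure is possible. Further samples increase $\ell$ and decrease $u$. The *error* is $g=\max_K(u-\ell)$. It is the maximum over $K\times G$ of
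$$
\Gamma(x,q)=\min_i\big(h(x_i)+\langle q,x-x_i\rangle\big)-\ell(x).
$$

We call a maximizer $(x,q)$ a *critical pair*. Then $q$ is a subgradient of $u$ at $x$, because it attains the maximum defining $u(x)$. It is also a subgradient of $\ell$ at $x$, because $\Gamma(y,q)\le\Gamma(x,q)$ for all $y\in K$.

Put
$$
h^*(q)=\max_{y\in K}\big(\langle q,y\rangle-h(y)\big),\qquad
\varphi_h(x,q)=h(x)+h^*(q)-\langle x,q\rangle .
$$
The function $\varphi_h$ is continuous, nonnegative, and convex in $q$. It vanishes exactly when $q$ is a subgradient at $x$. For a critical pair we have $h(y)\ge\ell(y)\ge\ell(x)+\langle q,y-x\rangle$, and hence
$$
\varphi_h(x,q)\le h(x)-\ell(x)\le g. \tag{1}
$$

Both classical rules begin with an arbitrary sample and then repeatedly choose a critical pair $(x,q)$. The *maximum error rule* evaluates $h$ at $x$. The *chord rule* finds a minimizer $y$ of $h-\langle q,\cdot\rangle$ and records the sample $(y,q)$. For $d=1$, once the endpoints have been sampled, these are Rote's rules.

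The conjugate $h^*$ belongs to $\mathcal F(G,K)$, and a sample $(x,p)$ of $h$ is a sample $(p,x)$ of $h^*$. The formula
$$
\Gamma(x,q)=\langle x,q\rangle-\max_i\big(\langle p_i,x\rangle-h^*(p_i)\big)-\max_i\big(\langle q,x_i\rangle-h(x_i)\big)
$$
is symmetric under this exchange. Thus the chord rule for $h$ is the maximum error rule for $h^*$, and it suffices to analyze the latter.

We use the standard asymptotics of packing and covering (Kolmogorov and Tikhomirov [1959]). Let $Z$ be a bounded convex set with interior points, and let $\rho\to0$. The largest number of points in $Z$ with mutual distances at least $2\rho$ is $(\delta_d+o(1))|Z|/(\omega_d\rho^d)$. The smallest number of balls of radius $\rho$ covering $Z$ is $(\theta_d+o(1))|Z|/(\omega_d\rho^d)$.

Numbers of samples will be measured in the unit
$$
N(\varepsilon)=\frac{V}{\omega_d\,\varepsilon^{d/2}}.
$$

## 3 The maximum error rule and the chord rule

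The samples chosen by the maximum error rule need not be well separated. However, they become separated if each subgradient is moved by a suitable amount towards the critical slope.

**Lemma 1** *Let $x_1,\dots,x_n$ be chosen by the maximum error rule, and suppose that the error after $n-1$ samples exceeds $\varepsilon$. Then there are $r_1,\dots,r_n\in G$ with*
$$
\langle r_k-r_j,\,x_k-x_j\rangle\ge\varepsilon/2\quad(j\ne k),\qquad \varphi_h(x_k,r_k)\le\varepsilon/4 .
$$

*Proof:* For $k\ge2$, let $\ell_k$ and $g_k>\varepsilon$ be the lower approximation and the error just before sample $k$, and let $(x_k,q_k)$ be the critical pair. Write $h_k=h(x_k)$ and $a_k=h_k-\ell_k(x_k)\in[0,g_k]$. Define
$$
r_k=(1-\alpha_k)p_k+\alpha_kq_k,\qquad
\alpha_k=\begin{cases}\dfrac{3\varepsilon/4-a_k}{\varepsilon-a_k},&a_k<3\varepsilon/4,\\[2mm]0,&\text{otherwise.}\end{cases}
$$
For the first sample put $\alpha_1=a_1=0$ and $r_1=p_1$. We have
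$$
a_k+\alpha_k(g_k-a_k)\ge3\varepsilon/4\quad(k\ge2),\qquad \alpha_ka_k\le\varepsilon/4. \tag{2}
$$
When $\alpha_k>0$, the second inequality is equivalent to $(a_k-\varepsilon/2)^2\ge0$. By (1) and convexity, $\varphi_h(x_k,r_k)\le\alpha_ka_k\le\varepsilon/4$.

Let $j<k$ and $v=x_k-x_j$. The subgradient inequality at $x_k$ and the definition of $\Gamma$ give
$$
\langle p_k,v\rangle\ge h_k-h_j,\qquad \langle q_k,v\rangle\ge h_k-h_j+g_k-a_k. \tag{3}
$$
The function $\ell_k$ lies above the supporting plane of sample $j$. For $j\ge2$ it also lies above $\ell_j$, which has the subgradient $q_j$ at $x_j$. Evaluating at $x_k$ yields
$$
\langle p_j,v\rangle\le h_k-h_j-a_k,\qquad \langle q_j,v\rangle\le h_k-h_j-a_k+a_j. \tag{4}
$$
Taking convex combinations and using (2), we obtain
$$
\langle r_k-r_j,v\rangle\ge a_k+\alpha_k(g_k-a_k)-\alpha_ja_j\ge\varepsilon/2.\qquad\blacksquare
$$

For a symmetric positive definite matrix $T$, put $w_k=Tx_k+T^{-1}r_k$. Since $|a+b|^2\ge4\langle a,b\rangle$, the lemma implies
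$$
|w_k-w_j|\ge\sqrt{2\varepsilon}\qquad(j\neq k). \tag{5}
$$

**Theorem 1** *Suppose that $K$ and $G$ are contained in balls of radii $R$ and $R'$. For every $h\in\mathcal F$ and $n\ge1$, the error of the maximum error rule or the chord rule after $n$ samples is at most*
$$
\frac{8RR'}{\big((n+1)^{1/d}-1\big)^2}.
$$

*Proof:* Suppose that the error exceeds $\varepsilon$. Apply lemma 1 to $n+1$ samples, and take $T=\sqrt{R'/R}\,I$. The points $w_k$ lie in a ball of radius $2\sqrt{RR'}$. By (5), the open balls of radius $\sqrt{\varepsilon/2}$ around them are disjoint. Comparing volumes gives $n+1\le(1+\sqrt{8RR'/\varepsilon})^d$. ∎

To obtain a bound in terms of $V$, we let $T$ vary from place to place. A *chart* is a pair $(T,Z)$, where $T$ is symmetric positive definite and $Z$ is a bounded open convex set. It *covers* the pairs $(x,q)$ with $Tx+T^{-1}q\in Z$, and its *volume* is $|Z|$. An *atlas* is a finite family of charts, and its volume is the sum of their volumes.

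**Lemma 2** *For every $\tau>0$ there are $\eta_0>0$ and finitely many atlases, each of volume at most $(1+\tau)2^dV$, with the following property. For every $f\in\mathcal F$, one of these atlases covers all $(x,q)\in K\times G$ with $\varphi_f(x,q)\le\eta_0$.*

*Proof:* First fix $f$, and let $\Lambda\subset K\times G$ be the compact set where $\varphi_f=0$. Let $P(z)$ minimize $f(x)+|x-z|^2/2$ over $K$. The maps $P(z)$ and $z-P(z)$ are 1-Lipschitz gradients of convex functions (Moreau [1965]). Thus $P$ has, almost everywhere, a symmetric derivative $J$ with eigenvalues in $[0,1]$. With $Y=\{x+q:(x,q)\in\Lambda\}$, we have
$$
\Lambda=\{(P(z),\,z-P(z)):z\in Y\}.
$$

The fibres of both maps are translates of subdifferentials, and hence convex. By the area formula, almost every fibre meets a given ball in finitely many points. Therefore almost every fibre has at most one point. The area formula now gives $\int_Y\det J\le|K|$ and $\int_Y\det(I-J)\le|G|$. By the Cauchy–Schwarz inequality,
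$$
\int_Y\psi\le V,\qquad\text{where }\psi=\sqrt{\det J\,\det(I-J)}.
$$

Let $\sigma>0$. Consider a point $z_0\in Y$ where $P$ is differentiable and which is a Lebesgue point of $\psi1_Y$. For $0\le j\le1$ we have $\inf_{t>0}(tj+(1-j)/t)=2\sqrt{j(1-j)}$. So we can choose $T$, diagonal in an eigenbasis of $J=J(z_0)$, with
$$
0<\det\big(TJ+T^{-1}(I-J)\big)<2^d\psi(z_0)+\sigma .
$$
This is the Jacobian at $z_0$ of the map $z\mapsto TP(z)+T^{-1}(z-P(z))$. Hence every sufficiently small closed ball $D$ centered at $z_0$ is mapped into an open ellipsoid $Z$ with
$$
|Z|\le(2^d\psi(z_0)+\sigma)|D|\le2^d\int_{D\cap Y}\psi+(2^d+1)\sigma|D| .
$$
The chart $(T,Z)$ covers all $(x,q)\in\Lambda$ with $x+q\in D$.

By Vitali's covering theorem, the interiors of finitely many disjoint balls of this kind, of radius at most 1, cover $Y$ up to a compact set of measure less than $\sigma$. Cover the remainder by finitely many open cubes of total volume less than $2\sigma$, and use these with $T=I$. The resulting atlas covers $\Lambda$ and has volume at most $2^dV+O(\sigma)$. For small $\sigma$ this is at most $(1+\tau)2^dV$.

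The covered set is open, and $\varphi_f$ is continuous on the compact set $K\times G$. So the atlas covers $\{\varphi_f\le3\eta_f\}$ for some $\eta_f>0$. If $\tilde f$ is within $\eta_f$ of $f$ up to a constant, then $|\varphi_{\tilde f}-\varphi_f|\le2\eta_f$, and the same atlas covers $\{\varphi_{\tilde f}\le\eta_f\}$. Finitely many such neighborhoods cover $\mathcal F$. Let $\eta_0$ be the smallest of their numbers $\eta_f$. ∎

**Theorem 2** *The maximum error rule and the chord rule reach the error $\varepsilon$ after at most*
$$
\big(8^{d/2}\delta_d+o(1)\big)N(\varepsilon)
$$
*samples, as $\varepsilon\to0$, uniformly over $h\in\mathcal F$.*

*Proof:* Fix $\tau$, and let $\varepsilon\le4\eta_0$. One atlas of lemma 2 covers all pairs $(x_k,r_k)$ of lemma 1. By (5), a chart $(T,Z)$ covers at most $(\delta_d+o(1))|Z|/(\omega_d(\varepsilon/2)^{d/2})$ of them. Summing over the atlas gives $((1+\tau)8^{d/2}\delta_d+o(1))N(\varepsilon)$. The estimate is uniform in $h$ because only finitely many charts occur. Finally, $\tau$ is arbitrary. ∎

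**The version with convex hulls.** If $K$ is a polytope, one usually samples its vertices first and takes the lower convex hull $\hat u\ge u$ of the points $(x_i,h(x_i))$ as the upper approximation. This needs no knowledge of $G$. Theorem 2 remains true for the error $\max(\hat u-\ell)$ and the rule that evaluates $h$ at a maximizer.

To see this, let the maximizer $x_k$ lie in the relative interior of a face $F$. Any subgradient of $\hat u|_F$ at $x_k$ is also a subgradient of $\ell|_F$. It therefore agrees along $F$ with some $q_k\in\operatorname{conv}\{p_i\}\subset G$. Thus (3) and (4) hold for two points in the relative interior of the same face. For $F=K$ the proof is unchanged. For a proper face, we project the $r_k$ onto its direction space, and the volume argument of theorem 1 allows only $O(\varepsilon^{-(d-1)/2})$ points.

## 4 A lower bound for all rules

The next theorem concerns arbitrary sets of samples. It therefore applies to off-line and randomized algorithms as well.

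**Theorem 3**

(a) *If $K$ and $G$ are balls of radii $R$ and $R'$ around the origin, any $n$ samples of $h(x)=R'|x|^2/(2R)$ leave an error of at least $RR'n^{-2/d}$.*

(b) *For all $K$ and $G$ there is an $h\in\mathcal F$ for which the error $\varepsilon$ requires at least $(\theta_d-o(1))N(\varepsilon)$ samples, as $\varepsilon\to0$.*

*Proof:* If $h$ is differentiable at $x$ and $q=\nabla h(x)$, then
$$
\Gamma(x,q)=\min_i\big[h(x_i)-h(x)-\langle q,x_i-x\rangle\big]+\min_i\big[h(x)-h(x_i)-\langle p_i,x-x_i\rangle\big]. \tag{6}
$$

(a) Here $p_i=R'x_i/R$, and (6) equals $(R'/R)\min_i|x-x_i|^2$. By comparing volumes, some $x\in K$ has distance at least $Rn^{-1/d}$ from all $x_i$.

(b) We use the existence and regularity theorem for optimal transport between convex bodies (Brenier [1991], Caffarelli [1992]; see Villani [2003], theorem 4.14). It provides a convex $C^2$ function $h$ on the interior of $K$ with $\nabla h\in G$ and $\det\nabla^2h=|G|/|K|$. Its continuous extension to $K$ belongs to $\mathcal F$.

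Given $\sigma\in(0,1)$, choose finitely many cubes $W$ of total volume at least $(1-\sigma)|K|$, with slightly larger concentric cubes $W'$ which are disjoint and lie in the interior of $K$. Choose them so small that $\nabla^2h\succeq(1-\sigma)H$ on $W'$, where $H$ is the Hessian at the center. Write $|v|_H^2=\langle v,Hv\rangle$.

Let $x\in W$, and let $y$ be the last point in $W'$ on the segment from $x$ to $x_i$. By convexity along this segment, both brackets in (6) are at least $(1-\sigma)|y-x|_H^2/2$. If the error is at most $\varepsilon$, some bracket is at most $\varepsilon/2$. For that index, $|y-x|_H^2\le\varepsilon/(1-\sigma)$. For small $\varepsilon$ this puts $y$ in the interior of $W'$, so that $y=x_i$.

Thus the $H$-balls of radius $\sqrt{\varepsilon/(1-\sigma)}$ around the sample points in $W'$ cover $W$. Their number is at least
$$
(\theta_d-o(1))\,(1-\sigma)^{d/2}\,\frac{|W|\sqrt{\det H}}{\omega_d\,\varepsilon^{d/2}} .
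$$
Sum over the cubes, use $|K|\sqrt{\det H}=V$, and let $\sigma\to0$. ∎

## 5 The centroid rule

The maximum error rule produces a packing, whereas the lower bound asks only for a covering. We now prescribe a thin covering in each chart and make the approximation accurate at its centers.

Given $T$ and $z\in\mathbb R^d$, let $Q(x)=|Tx-z|^2/2$. The *gap at $(T,z)$* is
$$
\min_K(u+Q)-\min_K(\ell+Q).
$$
It never increases when samples are added.

**Lemma 3** *If the gap at $(T,z)$ is at most $\eta$, then the error $g$ and every critical pair $(x,q)$ satisfy*
$$
\sqrt g\le\tfrac12\,|Tx+T^{-1}q-z|+2\sqrt\eta .
$$

*Proof:* After the substitution $x\mapsto Tx$, $q\mapsto T^{-1}q$, we may assume $T=I$. Let $y$ minimize $u+Q$ and let $y'$ minimize $\ell+Q$. Put $s=z-y'$ and $v=y-y'$. Then $s$ is a subgradient of $\ell$ at $y'$. Strong convexity gives
$$
|v|^2/2\le(\ell+Q)(y)-(\ell+Q)(y')\le\eta .
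$$
We have
$$
u(y)\ge\ell(x)+g+\langle q,y-x\rangle,\qquad \ell(x)\ge\ell(y')+\langle s,x-y'\rangle,
$$
and $Q(y)-Q(y')\ge-\langle s,v\rangle$. Adding these three inequalities yields $\eta\ge g-\langle q-s,x-y\rangle$. Since $s+y=z+v$, it follows that
$$
g\le\eta+\tfrac14|x+q-z-v|^2 .
$$
Take square roots and use $|v|\le\sqrt{2\eta}$. ∎

The next lemma applies the center-of-gravity method. Starting from an approximation that is already good makes the number of steps independent of $\varepsilon$, $K$, $G$, and $T$.

**Lemma 4** *If the error is at most $8\varepsilon$, then at most $5d\ln(16d)$ further evaluations reduce the gap at any given $(T,z)$ to at most $\eta=\varepsilon/(16d^2)$.*

*Proof:* Let $\ell_t,u_t$ be the approximations after $t$ further evaluations. The convex sets
$$
C_t=\{x\in K:\ \ell_t(x)+Q(x)\le\min_K(u_t+Q)\}
$$
are nested. As long as the gap exceeds $\eta$, the set $C_t$ has interior points, and we evaluate $h$ at its centroid $c$. Let $p$ be the subgradient returned. Every $x\in C_{t+1}$ satisfies
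$$
h(c)+\langle p,x-c\rangle+Q(x)\le h(c)+Q(c).
$$
So $C_{t+1}$ lies in a halfspace with $c$ on its boundary, or, if $p+\nabla Q(c)=0$, in $\{c\}$. Such a halfspace contains at most the fraction $1-1/\mathrm e$ of the volume of $C_t$ (Grünbaum [1960]). Hence $|C_t|\le(1-1/\mathrm e)^t|C_0|$.

On the other hand, every $x\in C_0$ satisfies
$$
(\ell_t+Q)(x)\le(\ell_0+Q)(x)+8\varepsilon\le\min(u_0+Q)+8\varepsilon\le\min(\ell_t+Q)+16\varepsilon .
$$
Suppose that the gap after $t$ steps exceeds $\eta$. Shrink $C_0$ towards the minimizer of $\ell_t+Q$ by the factor $\eta/(16\varepsilon)=(16d)^{-2}$. By convexity, the resulting set lies in $C_t$. Thus $(16d)^{-2d}\le(1-1/\mathrm e)^t$, which gives $t<4.4\,d\ln(16d)$. The number of evaluations is therefore at most $4.4\,d\ln(16d)+1\le5d\ln(16d)$. ∎

Fix the atlases of lemma 2 for $\tau=0.01$, and let $\varepsilon\le\eta_0/16$. The *centroid rule* proceeds as follows.

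1. Apply the maximum error rule until the error is at most $8\varepsilon$. Let $f$ be the current lower approximation, and select the atlas for $f$.
2. For each chart $(T,Z)$ of this atlas, cover $Z$ by as few balls of radius $(2-1/d)\sqrt\varepsilon$ as possible.
3. For each center $z$ of these balls, apply lemma 4 to $(T,z)$.

**Theorem 4** *For all sufficiently small $\varepsilon$, depending only on $K$ and $G$, and for every $h\in\mathcal F$, the centroid rule reaches the error $\varepsilon$ with at most*
$$
11\,d\ln(16d)\,\theta_d\,N(\varepsilon)
$$
*evaluations.*

*Proof:* Let $(x,q)$ be a critical pair at the end. By (1), $\varphi_h(x,q)\le8\varepsilon$. Since $0\le h-f\le8\varepsilon$, we get $\varphi_f(x,q)\le16\varepsilon\le\eta_0$. So some chart covers $(x,q)$, and $Tx+T^{-1}q$ lies within $(2-1/d)\sqrt\varepsilon$ of one of its centers. Lemma 3 gives
$$
\sqrt g\le\Big(1-\frac1{2d}\Big)\sqrt\varepsilon+\frac{\sqrt\varepsilon}{2d}=\sqrt\varepsilon .
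$$

By theorem 2, step 1 takes at most $(\delta_d+o(1))N(\varepsilon)$ evaluations. Since $(2-1/d)^d\ge2^{d-1}$, there are at most $(2.02\,\theta_d+o(1))N(\varepsilon)$ centers. The total is at most $(1+10.1\,d\ln(16d)\,\theta_d+o(1))N(\varepsilon)$, which is below the stated bound for small $\varepsilon$. ∎

If $h$ is known, one sample per center suffices. This shows that theorem 3(b) is exact in the off-line setting.

**Theorem 5** *Every $h\in\mathcal F$ has a set of at most $(\theta_d+o(1))N(\varepsilon)$ samples with error at most $\varepsilon$, where $o(1)$ is uniform in $h$.*

*Proof:* Fix $\tau$. By theorem 1, a number of samples independent of $h$ and $\varepsilon$ brings the error below $\eta_0$. By (1), the atlas for $h$ then covers every later critical pair. Cover each of its sets $Z$ by balls of radius $2\sqrt\varepsilon$. This takes at most $((1+\tau)\theta_d+o(1))N(\varepsilon)$ balls.

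For each center $z$, choose a saddle point $(x,p)\in K\times G$ of the convex–concave function $\langle p,x\rangle-h^*(p)+Q(x)$. Then $p$ is a subgradient of $h$ at $x$, and $x$ minimizes $\langle p,\cdot\rangle+Q$ over $K$. After adding this sample,
$$
\min(\ell+Q)\ge h(x)+Q(x)\ge\min(u+Q),
$$
so the gap at $(T,z)$ is zero. Lemma 3 gives $g\le\varepsilon$. Finally, $\tau$ is arbitrary. ∎

Solving the bounds of theorems 2–5 for $\varepsilon$ proves statements (i)–(iii) of the introduction. In particular, we obtain the following.

**Corollary 1** *Let $g_n$ be the smallest worst-case error over $\mathcal F$ of an on-line algorithm with $n$ evaluations. Then*
$$
\theta_d^{2/d}\le\liminf_{n\to\infty}\frac{g_n}{E_n}\le\limsup_{n\to\infty}\frac{g_n}{E_n}\le\big(11\,d\ln(16d)\,\theta_d\big)^{2/d}.
$$
*Consequently, the lower and upper limits of $g_n\,n^{2/d}/(|K||G|)^{1/d}$ are both*
$$
\frac{d}{2\pi\mathrm e}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),
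$$
*where the implied constant is absolute.*

*Proof:* The first assertion combines theorems 3 and 4. For the second, use $\theta_d=O(d\log d)$ (Rogers [1957]) and Stirling's formula for $\omega_d$. ∎

## 6 A better partition rule for one variable

We now adopt Rote's setting. The first two evaluations are at the endpoints of $[a,b]$ and give slopes $p_a$ and $p_b$. We have $L=b-a$ and $\Delta=p_b-p_a$. An evaluation may return one subgradient or both one-sided derivatives.

Scale the function so that the error bound is $\varepsilon=1$. For an interval, put
$$
A=h(b)-h(a)-p_aL,\qquad B=p_bL-h(b)+h(a),\qquad S=A+B=L\Delta .
$$
The error in the interval is $AB/S$, or zero if $S=0$. Reflection exchanges $A$ and $B$. The following rule, stated for $A\ge B$, partitions the interval at $a+tL$ and is then applied to both parts. The first applicable case is used.

1. If $AB\le A+B$, stop.
2. If $(A-1)(B-1)\le4\sqrt{AB}$, take $t=\big(\frac{B-1}{B+1}\big)^2$.
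3. If $S\le21$, take $t=4(\bar A-1)/\bar A^2$, where $\bar A=\max(A,10.5)$.
4. If $S\le33$ and $A>17.65$, take $t=0.45$.
5. Otherwise take $t=1/2$.

Thus we bisect until an interval is nearly finished, and then we exploit its shape.

Let $\nu$ be the number of evaluations that the rule makes inside an interval; a priori it may be infinite. Indices 1 and 2 refer to the left and right parts, so that $\nu=1+\nu_1+\nu_2$ after a partition. The slope used to the right of the partition point exceeds $p_a$ by at least $S_1/(tL)$. This gives $A\ge A_1+A_2+(1-t)S_1/t$. Together with the symmetric inequality, we obtain
$$
A\ge A_2+\frac{A_1+(1-t)B_1}{t},\qquad
B\ge B_1+\frac{tA_2+B_2}{1-t},\qquad
S\ge\frac{S_1}t+\frac{S_2}{1-t}. \tag{7}
$$

**Lemma 5** *Let $\lambda_1=2$, $\lambda_2=4+4\sqrt2$, and $F_k(t)=(1+t+\lambda_k\sqrt t)/(1-t)$. For $k=1,2$, the inequality $\nu\ge k$ implies $A,B>1$ and*
$$
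\alpha A+\beta B>\alpha+\beta+\lambda_k\sqrt{\alpha\beta}\qquad\text{for all }\alpha,\beta>0. \tag{8}
$$
*Consequently, after a partition,*
$$
\nu_1\ge k\ \Rightarrow\ A>A_2+F_k(1-t),\qquad \nu_2\ge k\ \Rightarrow\ B>B_1+F_k(t). \tag{9}
$$

*Proof:* For each $k$, (9) follows from (8) and (7). If $\nu\ge1$, then $AB>A+B$, so $A,B>1$ and $w=\sqrt{(A-1)(B-1)}>1$. Since $\alpha A+\beta B\ge\alpha+\beta+2w\sqrt{\alpha\beta}$, this proves the case $k=1$.

The condition of case 2 is equivalent to
$$
\Big(\frac{A-1}{A+1}\Big)^2+\Big(\frac{B-1}{B+1}\Big)^2\le1 .
$$
As $F_1(t)=(1+\sqrt t)/(1-\sqrt t)$, the choice of $t$ in that case gives $F_1(t)=B$ and $F_1(1-t)\ge A$. By (9), $\nu_1=\nu_2=0$.

Hence $\nu\ge2$ implies $w^2>4\sqrt{AB}\ge4(1+w)$, where the last step is the Cauchy–Schwarz inequality. Thus $w>2+2\sqrt2=\lambda_2/2$, which proves the case $k=2$. ∎

**Theorem 6** *Let $n\ge3$ and $\gamma=9/(6+4\sqrt2)=0.772\ldots$ With the error bound $\varepsilon=\gamma L\Delta/n^2$, the above rule stops after at most $n$ evaluations, including the endpoints.*

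*Proof:* Put $\kappa=1/\gamma=1.2952\ldots$ and
$$
s_0=0,\quad s_1=4,\quad s_2=6+4\sqrt2,\quad s_3=21,\quad s_4=33,\quad s_m=\kappa(m+1)^2\ \ (m\ge5).
$$
Then $s_m\ge\kappa(m+1)^2$ for all $m\ge2$. We show by induction that $\nu\ge m\ge1$ implies $S>s_m$. Taking $m=n-1$ then proves the theorem.

For $m=1,2$ the claim is (8) with $\alpha=\beta=1$. Let $m\ge3$, and suppose that $\nu\ge m$ but $S\le s_m$. We may assume $A\ge B$. By induction $S>s_{m-1}$, and cases 1 and 2 of the rule do not apply. There is a pair $(i,j)$ with $i+j=m-1$, $\nu_1\ge i$, and $\nu_2\ge j$. By (7) and induction,
$$
S>\frac{s_i}t+\frac{s_j}{1-t}. \tag{10}
$$
We exclude all such pairs.

*The case $m=3$.* The rule is in case 3. We have $B\le21-\bar A$, $t<0.345$, and $\sqrt{1-t}=1-2/\bar A$.

- The pair $(2,0)$ gives $S>s_2/t>21$.
- The pair $(1,1)$ gives, by (9), $A>1+F_1(1-t)=2/(1-\sqrt{1-t})=\bar A$.
- The pair $(0,2)$ gives $B>F_2(t)$.

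The first two are impossible. For the third, put $y=\bar A-2$. Since $2\lambda_2\sqrt{\bar A-1}\ge2\lambda_2\sqrt{9.5}>59.5$,
$$
F_2(t)=\frac{\bar A^2+4\bar A-4+2\lambda_2\bar A\sqrt{\bar A-1}}{(\bar A-2)^2}\ge1+\frac{67.5}y+\frac{127}{y^2}.
$$
Using $1/y^2\ge0.2/y-0.01$, we get
$$
\bar A+F_2(t)\ge1.73+y+\frac{92.9}y\ge1.73+2\sqrt{92.9}>21 .
$$
This contradicts $F_2(t)<B\le21-\bar A$.

*The case $m=4$.* Here $t$ is $1/2$ or $0.45$. For the pairs $(0,3)$ and $(3,0)$, (10) gives $S>21/0.55>33$.

If $A\le17.65$, then $t=1/2$. By (9), the pairs $(1,2)$ and $(2,1)$ force $B$ or $A$ to exceed $1+F_2(1/2)=12+4\sqrt2>17.65$, which is impossible.

If $A>17.65$, then $t=0.45$ and $B<15.35$. The pair $(1,2)$ gives $B>1+F_2(0.45)>15.41$. The pair $(2,1)$ gives $S>s_2/0.45+4/0.55>33.1$. Both are impossible.

*The case $m\ge5$.* Now $t=1/2$, and (10) reads $S>2(s_i+s_j)$. We may assume $i\le j$.

- If $i\ge2$, the right side is at least $2\kappa((i+1)^2+(j+1)^2)\ge\kappa(m+1)^2$.
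- If $i=0$, it is at least $2\kappa m^2\ge\kappa(m+1)^2$.
- If $i=1$, it is at least $8+2\kappa(m-1)^2$. This exceeds $\kappa(m+1)^2$ by $8+\kappa(m^2-6m+1)\ge8-4\kappa>0$.

In each case $S>s_m$, a contradiction. ∎

**Theorem 7** *No deterministic rule for choosing the evaluation points guarantees an error below $\gamma L\Delta/n^2$ for $n=3$. As $n\to\infty$, every such rule has worst-case error at least $(6-4\sqrt2-o(1))L\Delta/n^2$.*

*Proof:* For $s=(\sqrt2-1)/2$ and small $\xi>0$, consider on $[0,1]$ the function
$$
h_\xi(x)=\max\{-x/2,\ s(x-1)-\xi,\ (x-1)/2\}.
$$
This function and its mirror image $h_\xi(1-x)$ have the same values and slopes at the endpoints, with $L=\Delta=1$. If the third evaluation is at $t\ge1/2$, we answer according to $h_\xi$; otherwise we use the mirror image.

By symmetry, assume $t\ge1/2$. At $x_0=1-1/\sqrt2$, the upper approximation is at least as high as the chord over $[0,1/2]$, and the lower approximation is at most $h_\xi(x_0)$. As $\xi\to0$, the difference of these two values tends to
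$$
x_0(1/2-s)=(3-2\sqrt2)/2=\gamma/9 .
$$

For general $n$, let $k=\lfloor n/2\rfloor+1$. Join $k$ such pieces, adding affine functions so that values and slopes agree at the junctions. Then $L=\Delta=k$. We decide between $h_\xi$ and its mirror image in each piece when the first evaluation falls into its interior. Some piece receives at most one interior evaluation. Even if its endpoints are revealed, the error there is at least a number tending to $\gamma/9$ as $\xi\to0$. Finally, $\gamma/9=(\gamma/9)L\Delta/k^2$, and $4\gamma/9=6-4\sqrt2$. ∎

## 7 Concluding remarks

**The exact on-line constant.** Corollary 1 determines the optimal constant asymptotically in $d$, and theorems 6 and 7 determine the best constant valid for all $n\ge3$ in one variable. We have not determined the on-line constant for $n\to\infty$ in any fixed dimension. For $d=1$ it lies between $0.343$ and $0.773$, whereas the off-line constant is $1/4$.

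**The factor 8.** Theorems 2 and 3 place the two classical rules within a factor $8(\delta_d/\theta_d)^{2/d}$ of the optimum. For $d=2$ this is 6. For $d=1$, Rote's analysis gives 4 instead of 8. We do not know whether the same gain of a factor of 2 is possible in every dimension.

**Implementation.** The atlases of the centroid rule come from a compactness argument, and centroids are expensive to compute. If $G$ is a positive multiple of $K$, a single chart with $T$ a multiple of the identity suffices. It would be interesting to attain the bound of theorem 4 with a rule as simple as the maximum error rule.
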